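# Neural Network Kernels Whose r-th Powers Are All Totally Positive

Claude

*Autonomous unpublished manuscript*

**Keywords:** Rational neural network operators, Sigmoidal functions, Pólya frequency functions, Variation diminishing property, Hadamard powers.

**ABSTRACT**

The rational neural network operators of $r$-th powers replace a kernel $\phi$ by $\phi^r$. This paper studies the effect of that replacement on shape preservation. First, we classify the Pólya frequency functions all of whose positive integer powers are Pólya frequency functions. Up to affine changes of variable and exponential factors, they are $e^{-x^2}$, $e^{-|x|}$, the truncated integer powers $x_+^p$, the Gompertz function, the positive powers of the logistic function, and the positive integer powers of the sigmoidal functions defined by $y^q+e^{-x}y^{q-1}=1$, $q=1,2,\dots$. Next, we consider $C^2$ kernels with $(\log\phi)''<0$. For these, the order of total positivity of $\phi^r$ on each compact interval grows at least linearly in $r$ if and only if $\phi$ is real analytic. Two exact examples illustrate the results.

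## 1. Introduction

In 2013, Costarelli and Spigler [1] studied normalized neural network (NN) operators built from a sigmoidal function $\sigma$ through the kernel

$$\Phi_\sigma(x)=\tfrac12[\sigma(x+1)-\sigma(x-1)].$$

In 2021, Mohammad and Abdul Samad [2] raised the Bernstein basis to a power $r\in\mathbb N=\{1,2,\dots\}$. In 2022, Mohammad and Mohammad [3] did the same with $\Phi_\sigma$. In one variable, the two operators are

$$B_{n,r}(f;x)=\frac{\sum_k b_{n,k}^r(x)f(k/n)}{\sum_k b_{n,k}^r(x)},\qquad Q_r(f;x)=\frac{\sum_k\Phi_\sigma^r(nx-k)f(k/n)}{\sum_k\Phi_\sigma^r(nx-k)}.\tag{1}$$

The experiments in [3] favour large $r$. For every $r$, the operator $B_{n,r}$ never increases the number of sign changes, by Descartes' rule in the variable $(x/(1-x))^r$. Which NN kernels share this property of the Bernstein basis? When all dilations of the kernel are allowed, Schoenberg's theory [4,5,6] turns this into the following question: *which Pólya frequency (PF) functions have all their positive integer powers in the same class?*

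Powers are known to be delicate in this theory. Fallat and Johnson [7] showed that a fixed matrix with positive minors of orders one and two has totally positive Hadamard powers beyond a threshold depending on the matrix; see also [8]. The powers of $x_+$ were treated by Karlin and by Khare [9]. Belton, Guillot, Khare and Putinar [10] proved that the PF class is not closed under powers. The closest work to ours is their paper [11] on finite convolutions of one-sided exponentials. They showed that powers of these generically leave the class, and found a subclass whose integer powers all remain in it. Kabluchko and Marynych [12] recently settled a discrete analogue for powers of binomial coefficients.

The present study answers the question for all PF functions, with no additional hypothesis (Theorem 3.1). The answer involves the logistic, hyperbolic tangent and Gompertz functions listed in [3], together with a sequence of sigmoidal functions that are algebraic in $e^{-x}$. We then turn to total positivity of finite order on compact intervals. For $C^2$ kernels with $(\log\phi)''<0$, this order grows at least linearly in $r$ exactly when $\phi$ is analytic (Theorem 3.2).

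## 2. Construction of the neural network and Preliminary Results

Write $S(f)$ for the number of sign changes of $f$, and $\mathbb N_0=\mathbb N\cup\{0\}$.

**Definition 2.1.** For a positive, continuous, integrable $\phi$, a dilation $w>0$, and $f\in C[-1,1]$, let

$$Q_r(f;x)=\frac{\sum_{k=-n}^n\phi^r(w(nx-k))f(k/n)}{\sum_{k=-n}^n\phi^r(w(nx-k))},\qquad x\in[-1,1].\tag{2}$$

This operator is *variation diminishing* if $S(Q_rf)\le S(f)$ for all $f$. The network in (1) has $\phi=\Phi_\sigma$ and $w=1$.

**Definition 2.2** [5]. A kernel $K(x,y)$ is $TP_m$ if $\det[K(x_i,y_j)]\ge0$ for all increasing lists $(x_i),(y_j)$ of equal length at most $m$. A function $\phi$ with $0<\int\phi<\infty$ is a *PF function* if $\phi(x-y)$ is $TP_m$ for every $m$. Functions equal almost everywhere are identified.

**Definition 2.3.** The functions $\phi(x)$ and $Ce^{\lambda x}\phi(ax+b)$, with $C>0$ and $a\ne0$, are *equivalent*. Equivalence preserves the total positivity of each power.

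The following classical results will be used.

**(F1)** [4]. PF functions are log-concave. An integrable $\phi\ge0$ is a PF function exactly when $M(s)=\int e^{sx}\phi(x)\,dx$ converges near $0$ and

$$1/M(s)=Ce^{-\gamma s^2+\delta s}\prod_\lambda(1-s/\lambda)e^{s/\lambda},$$

where $C>0$, $\gamma\ge0$, $\delta$ and the $\lambda$ are real, and $0<\gamma+\sum\lambda^{-2}<\infty$. The integral converges between the nearest poles of $M$ on the left and on the right.

**(F2)** [6]. If $\lambda_0<\lambda_1<\cdots$ are the distinct right poles, then for every $b>0$ that is not a pole,

$$\phi(x)=\sum_{\lambda_j<b}\pi_j(x)e^{-\lambda_jx}+O(e^{-bx}),\qquad x\to+\infty.$$

Here $\pi_j$ is a polynomial and $1+\deg\pi_j$ is the order of the pole $\lambda_j$.

**(F3)** [4,5]. Summation or integration against a $TP_m$ kernel does not increase $S(f)$ when $S(f)\le m-1$. Conversely, suppose $\phi\ge0$, $0<\int\phi<\infty$, and $S(\phi*f)\le S(f)$ for all bounded continuous $f$. Then $\phi$ is a PF function.

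**(F4)** [13]. A *Pick function* on an open interval $I$ is a real function with

$$h'(\xi)=\gamma+\int_{\mathbb R\setminus I}\frac{d\nu(t)}{(t-\xi)^2},\qquad\gamma\ge0,\ \nu\ge0.$$

A sequence of Pick functions bounded at each point of $I$ has a subsequence converging locally uniformly on $(\mathbb C\setminus\mathbb R)\cup I$ to a Pick function. The corresponding measures converge vaguely.

**(F5)** (Skolem–Mahler–Lech [14]). In a field of characteristic zero, the zero set of a linear recurrence sequence is the union of a finite set and finitely many infinite arithmetic progressions.

## 3. Main Results

**Definition 3.1.** Let $\sigma_l(x)=(1+e^{-x})^{-1}$ and $\sigma_G(x)=\exp(-e^{-x})$ be the logistic and Gompertz functions. Put $\sigma_1(x)=(1-e^{-x})_+$. For an integer $q\ge2$, let $y=\sigma_q(x)$ be the unique root in $(0,1)$ of

$$y^q+e^{-x}y^{q-1}=1.$$

Each $\sigma_q$ is sigmoidal. Let $\mathcal L$ be the list

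$$e^{-x^2},\quad e^{-|x|},\quad x_+^p\ (p\in\mathbb N_0),\quad\sigma_G,\quad\sigma_l^\alpha\ (\alpha>0),\quad\sigma_q^p\ (p,q\in\mathbb N),$$

where $x_+^0$ is the indicator of $(0,\infty)$.

Throughout, we write

$$U=-\log\phi,\qquad M_r(s)=\int e^{sx}\phi^r(x)\,dx,\qquad z=e^{-x}.$$

**Lemma 3.1.** *If $\phi$ is integrable and equivalent to a member of $\mathcal L$, then $\phi^r$ is a PF function for every $r\in\mathbb N$.*

**Proof.** The Gaussian case is immediate. For the next four members, $M_r(s)$ is respectively

$$\frac{2r}{r^2-s^2},\qquad\frac{(pr)!}{(-s)^{pr+1}},\qquad r^s\Gamma(-s),\qquad\frac{\Gamma(-s)\Gamma(\alpha r+s)}{\Gamma(\alpha r)}.$$

For $\sigma_q^p$, put $m=pr$ and $t=\sigma_q^q$, so that $z=(1-t)t^{1/q-1}$. Integration by parts gives Mellin's classical formula

$$M_r(s)=-\frac1s\int_0^1z^{-s}\,d(t^{m/q})=\frac mq\,\frac{\Gamma(-s)\,\Gamma\big((m+(q-1)s)/q\big)}{\Gamma\big(1+(m-s)/q\big)}.\tag{3}$$

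The denominator has its poles at $s=m+q,m+2q,\dots$. These are cancelled by poles of $\Gamma(-s)$, because $m$ is an integer. (A similar cancellation occurs in [15].) In all five cases, $1/M_r$ is therefore a real entire function of order at most one with only real zeros. Hadamard's factorization and (F1) apply. □

In Lemmas 3.2–3.6, $\phi$ is equivalent to a function whose positive integer powers are all PF functions. Let $I=(\lambda_-,\lambda_+)$ be the interval of convergence of $M_1$. By log-concavity, that of $M_r$ is $rI$. Summing over the poles of $M_r$ with multiplicity, put

$$\nu_r=\frac1r\sum_\lambda\delta_{\lambda/r},\qquad g_r(s)=\tfrac12(\log M_r)'''(s)=\sum_\lambda(\lambda-s)^{-3}.$$

**Lemma 3.2.**

i) *Let $U^*(\xi)=\sup_x(\xi x-U(x))$. Then $h=(U^*)'$ is a Pick function on $I$, and $\nu_r$ converges vaguely to its measure $\nu$.*

ii) *Suppose $h$ is not constant, and put $V=1/h'$. For each $\xi_0\in I$, the function $g_r(s)$ extends to a bounded holomorphic function of $(s,r)$ in a cone*

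$$\mathcal C=\{|r|>1/c,\ |\arg r|<c,\ |s/r-\xi_0|<c\}.$$

*There it has a uniform asymptotic expansion $g_r(s)\sim\sum_{j\ge0}r^{-2-j}E_j(s/r)$, with*

$$E_0=\frac{h''}2,\qquad E_1=\frac{(\log h')'''}4,\qquad E_2=\frac12\Big(\frac{V'^2}{12V}-\frac{V''}8\Big)'''.\tag{4}$$

**Proof.** i) The convex functions $r^{-1}\log M_r(r\xi)$ tend to $U^*(\xi)$, because $L^r$ norms tend to the supremum norm. Their derivatives are therefore locally bounded on $I$. By (F1), these derivatives are Pick functions with measures $\nu_r$. Apply (F4).

ii) Now $h'>0$. On $h(I)$, the function $U$ is analytic, with $U'=h^{-1}$ and $U''=V(U')$. Write $M_r(r\xi)=\int e^{-r(U(x)-\xi x)}dx$. Move a fixed short segment around $h(\xi_0)$ parallel to itself so that it passes through the saddle point $h(\xi)$. For small $c$, we have $\operatorname{Re}(rU'')\ge c'|r|$ on this segment. By convexity of $U$, the rest of the path contributes an exponentially smaller amount. Laplace's method gives, uniformly and to all orders,

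$$\log M_r(r\xi)\sim rU^*(\xi)+\frac12\log\frac{2\pi}{rU_2}+\frac1r\Big(\frac{5U_3^2}{24U_2^3}-\frac{U_4}{8U_2^2}\Big)+\cdots,$$

where $U_j=U^{(j)}(h(\xi))$. Substitute $U_2=V$, $U_3=VV'$ and $U_4=VV'^2+V^2V''$, and differentiate three times in a smaller cone. □

Since $U(x)=\sup_{\xi\in I}(\xi x-U^*(\xi))$, the pair $(I,V)$ determines $\phi$ up to translation and a constant factor. Table 1 gives this pair for the members of $\mathcal L$ with nonconstant $h$. The last row follows from $U'=-p(1-t)/(t+q-1)$ and $U''=pq^2t(1-t)/(t+q-1)^3$, where $t=\sigma_q^q$.

**Table 1:** The pairs $(I,V)$, with $-p/0=-\infty$.

| $\phi$ | $I$ | $V(\xi)$ |
|---|---|---|
| $e^{-x^2}$ | $\mathbb R$ | $2$ |
| $x_+^p,\ p\ge1$ | $(-\infty,0)$ | $\xi^2/p$ |
| $\sigma_G$ | $(-\infty,0)$ | $-\xi$ |
| $\sigma_l^\alpha$ | $(-\alpha,0)$ | $-\xi(\xi+\alpha)/\alpha$ |
| $\sigma_q^p$ | $(-p/(q-1),0)$ | $\xi(\xi-p)(p+(q-1)\xi)/p^2$ |

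Let $g_r^-$ be the part of $g_r$ coming from the left poles. Part i) gives $\sum(\lambda-r\xi_0)^{-2}=O(1/r)$. Hence

$$g_r^-(r\xi)=O(r^{-2}),\tag{5}$$

uniformly on compact subsets of $\mathbb C\setminus(-\infty,\lambda_-]$ and on half-planes $\operatorname{Re}\xi\ge\xi_1>\lambda_-$.

Call a side of $I$ *empty*, *single* or *lattice* according as $M_1$ has zero, one, or at least two distinct poles on that side. The next lemma explains the last name.

**Lemma 3.3.** *If the right side is lattice, then after an equivalence $\lambda_+=0$ and $\phi(x)\sim F(e^{-x})$ at $+\infty$, where $F$ is a formal power series with $F(0)=1$ and $F'(0)<0$. The right poles of $M_r$ are simple and form the set*

$$A_r=\{k\in\mathbb N_0:[z^k]F^r\ne0\}.$$

**Proof.** Normalize so that $\lambda_0=0$ and $\lambda_1=1$ in (F2). For fixed $j\in\mathbb N$, the coefficient of $e^{-jx}$ in $\phi^r$ is a polynomial divisible by $\pi_0^{r-j}$. After division by $\pi_0^r$, it is a polynomial in $r$ with leading term $r^j(\pi_1/\pi_0)^j/j!$. It is thus nonzero for large $r$.

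If $\deg\pi_0\ge1$, then for every fixed $N$ and large $r$, the function $M_r$ has at least $N(r-N)$ poles in $[0,N]$. This contradicts $\sup_r\nu_r([0,1])<\infty$. We may therefore take $\pi_0=1$.

Log-concavity gives $\phi\le1$, so $U(x)\sim|\pi_1(x)|e^{-x}$. Choose $x_r\to\infty$ with $rU(x_r)=1$. Then $rU(x+x_r)\to e^{-x}$, and convexity supplies the domination needed for

$$e^{-sx_r}M_r(s)\to\Gamma(-s),\qquad s<0.$$

Apply (F4) to the logarithmic derivatives. The counting measures of the poles of $M_r$ then converge vaguely to $\sum_{k\ge0}\delta_k$.

Suppose some right pole of $M_1$ is nonintegral or multiple, and let $\lambda_j$ be the first. The coefficient of $e^{-\lambda_jx}$ in $\phi^r$ is $r\pi_j$, plus a constant if $\lambda_j$ is an integer. So the same nonintegral or multiple pole occurs for every $r$, which contradicts the vague limit. The lemma now follows from (F2). □

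The main difficulty is that many coefficients of $F^r$ may vanish. The next two lemmas show that, for $k=O(r)$, they vanish along straight lines in the $(k,r)$-plane. In both, $h$ is nonconstant and $\phi$ is normalized as in Lemma 3.3. The use of the two-constants theorem is in the spirit of Bernstein's theorem on separate analyticity and of [16].

**Lemma 3.4.** *Let $e(k,r)$ be bounded and integer-valued, defined for $k\in\mathbb Z$ and large $r\in\mathbb N$, and zero for $k<0$. Suppose that*

$$\tilde g_r(s)=g_r^-(s)+\sum_ke(k,r)(k-s)^{-3}$$

*extends to a bounded holomorphic function in a cone $\mathcal C$. Put $N(r)=\inf\{k:e(k,r)\ne0\}$, and assume $p=\liminf N(r)/r<\infty$. Then $p\in\mathbb N_0$, and $N(r)-pr$ is eventually constant. For each $j\in\mathbb Z$, so is $e(pr+j,r)$.*

**Proof.** *Step 1: a supporting parabola.* Take any sequence of integers $R\to\infty$ with $N(R)/R\to p$. Let $\rho$ minimize

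$$N(r)-pr+(r-R)^2/R\tag{6}$$

over the integers in $[R/2,2R]$. Then $\rho=R+o(R)$ and $N(\rho)=pR+o(R)$. At those integers,

$$N(r)\ge\ell(r):=N(\rho)+p(r-\rho)+\frac{(\rho-R)^2-(r-R)^2}R.$$

Set $\psi_r(u)=\tilde g_r(\ell(r)+u)$ and $u_0=\xi_0R-N(\rho)$, so that $-u_0\asymp R$. Define the sector

$$\Sigma=\{-1-te^{i\theta}:0\le t\le-1-u_0,\ |\theta|\le\pi/1.1\}.$$

Two bounds hold uniformly in $R$:

a) For integers $r=\rho+o(R)$, the function $\psi_r$ is holomorphic and bounded on $\Sigma$. Its right poles lie in $[0,\infty)$, at a fixed positive distance from $\Sigma$, and (5) controls its left part.

b) For a small fixed $\eta>0$, the function $\psi_r(u)$ is holomorphic and bounded for complex $|r-\rho|\le\eta R$ and $|u-u_0|\le\eta R$. Indeed, $(\ell(r)+u,r)\in\mathcal C$ there.

*Step 2: $\psi_{\rho\pm1}-\psi_\rho\to0$ on $[-3,-2]$.* Let $T$ be the shift $r\mapsto r\pm1$, and put $W=\lfloor R^{0.42}\rfloor$ and $d=\lfloor R^{0.56}\rfloor$. Let $\mathcal A$ be convolution in $r$ with the probability weights whose Fourier symbol is

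$$\Big(\frac{\sin(W\theta/2)}{W\sin(\theta/2)}\Big)^8.$$

These weights are supported in $[-4W,4W]$. Write

$$T-1=\mathcal B_1+\mathcal B_2,\qquad\mathcal B_2=(T-1)(1-\mathcal A)^d.$$

Both operators involve only shifts of size $O(R^{0.98})$.

On $[-\pi,\pi]$, the symbol of $\mathcal B_1$ is bounded by $|\theta|\min(1,(\vartheta/\theta)^8)$, where $\vartheta=\pi d^{1/8}/W=O(R^{-0.35})$. By Parseval and Cauchy–Schwarz, its coefficients have absolute sum $O(R^{1/2}\vartheta^{3/2})=o(1)$. By a), $(\mathcal B_1\psi)_\rho\to0$ on $\Sigma$, and $(\mathcal B_2\psi)_\rho$ is bounded on $\Sigma$.

For $|u-u_0|\le\eta R$, bound b) and Cauchy's estimate for $\partial_r^d\psi$ give

$$|(\mathcal B_2\psi)_\rho(u)|\le C\Big(\frac{8Wd}{\eta R}\Big)^d\le Ce^{-d}.$$

This holds in particular on a fixed proportion of the circular boundary of $\Sigma$. The map $u\mapsto((1+u)/(1+u_0))^{0.55}$ takes $\Sigma$ to a half-disc. That arc therefore has harmonic measure at least $cR^{-0.55}$ at the points of $[-3,-2]$. The two-constants theorem bounds $(\mathcal B_2\psi)_\rho$ there by $C\exp(-cR^{0.01})$, as required.

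*Step 3: integrality.* Pass to a subsequence along which, for every $j$, the integers $e(N(\rho)+j,\rho)$ and $e(N(\rho)+j,\rho\pm1)$ are eventually equal to constants $e_j$ and $e_j^\pm$. Since $\ell(\rho\pm1)=N(\rho)\pm p+o(1)$, Step 2 and (5) give

$$\sum_je_j(j-u)^{-3}=\sum_je_j^\pm(j\mp p-u)^{-3}.$$

This holds on $[-3,-2]$, and hence identically. As $e_0\ne0$, comparison of poles shows that $p$ is an integer and $e^\pm_{j\pm p}=e_j$. Together with $N\ge\ell$, this gives $N(\rho\pm1)=N(\rho)\pm p$. Minimality in (6) then forces $\rho=R$.

Every sequence with $N(R)/R\to p$ has such a subsequence. Consequently there is $\varepsilon>0$ such that, for large $R$, the inequality $N(R)\le(p+\varepsilon)R$ implies $N(R+1)=N(R)+p$. The inequality then passes to $R+1$, so $N(r)-pr$ is eventually constant. The argument now applies to every sequence $R\to\infty$. It gives $e(p(R+1)+j,R+1)=e(pR+j,R)$ for each fixed $j$ and all large $R$. □

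**Lemma 3.5.** *There are bounded sequences $a_p:\mathbb Z\to\mathbb Z$, $p\in\mathbb N_0$, with supports bounded below and $a_0=\mathbf 1_{\mathbb N_0}$, such that for each $L\in\mathbb N_0$ and all large $r$,*

$$\mathbf 1_{A_r}(k)=\sum_{p=0}^La_p(k-pr)\qquad\text{for all }k\le(L+\tfrac12)r.\tag{7}$$

**Proof.** Start with $e^{(0)}(k,r)=\mathbf 1_{A_r}(k)$, which has the required extension to a cone by Lemma 3.2. Suppose $e^{(p)}$ has such an extension, and that its lower limit $\liminf N(r)/r$ is at least $p$. If this limit exceeds $p$, put $a_p=0$. Otherwise put $a_p(j)=\lim_re^{(p)}(pr+j,r)$, which exists by Lemma 3.4. Define

$$e^{(p+1)}(k,r)=e^{(p)}(k,r)-a_p(k-pr).$$

This subtracts $\sum_ja_p(j)(pr+j-s)^{-3}$ from $\tilde g_r$, a function bounded and holomorphic in a small cone.

The new lower limit is at least $p$. If it were less than $p+1$, Lemma 3.4 would give a fixed $j$ with $e^{(p+1)}(pr+j,r)\ne0$ for all large $r$. This contradicts the choice of $a_p$, and (7) follows by induction. Finally, $[z^k]F^r$ is a polynomial in $r$ of exact degree $k$, so $a_0=\mathbf 1_{\mathbb N_0}$. □

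**Lemma 3.6.** *If $h$ is not constant, then $V$ extends to an entire function with only real zeros. Moreover:*

i) *On a single side, $\nu$ is a point mass $d\in\mathbb N$ at the endpoint of $I$.*

ii) *On a normalized lattice right side, the zeros of $V$ are simple and lie in $\mathbb N_0$. The density of $\nu$ is a step function with jump $-1/V'(p)$ at each zero $p$. Also $V(0)=0$, $V'(0)=-1$, and $F$ converges near $0$.*

**Proof.** We first record a continuation principle. Suppose that on each relatively compact subdomain of a domain $\Omega$, the functions $u_r$ are holomorphic for large $r\in\mathbb N$ and bounded by a power of $r$. If $u_r\sim\sum r^{-j}H_j$ uniformly on some disc, then every $H_j$ extends holomorphically to $\Omega$.

To prove this, choose constants $c_i$ with $v_r=\sum_{i=0}^Nc_iu_{2^ir}=H_0+O(r^{-N})$ on the disc. On a given compact set, the two-constants theorem gives $v_{2r}-v_r=O(r^{C-\omega N})$, where $C$ and $\omega>0$ do not depend on $N$. For large $N$, the sequence $v_{2^n}$ converges there, and this continues $H_0$. Repeat the argument with $r(u_r-H_0)$.

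*Single right side.* Let the pole $\lambda$ of $M_1$ have order $d+1$. By (F2), the only right pole of $M_r$ is $r\lambda$, and it has order $rd+1$. Apply the principle to $g_r^-(r\xi)$, using (5). It shows that

$$E_0-d(\lambda-\xi)^{-3},\qquad E_1-(\lambda-\xi)^{-3},\qquad E_2$$

are holomorphic off $(-\infty,\lambda_-]$. By the first function, $h'-d(\lambda-\xi)^{-2}$ is holomorphic there. By the second, $h'$ has a double pole at $\lambda$. Thus $d\ge1$, which proves i).

*Lattice right side.* Fix $L$, and put

$$\Delta_pu(s,r)=u(s+p,r+1)-u(s,r),\qquad D_p=\partial_r+p\,\partial_s.$$

The operator $\Delta=\Delta_0\cdots\Delta_L$ annihilates every function of $s-pr$ with $0\le p\le L$. By (7) and (5), $(\Delta g)(r\xi,r)$ is holomorphic and bounded, for large $r$, on compact subsets of

$$\Omega_L=\mathbb C\setminus\big((-\infty,\lambda_-]\cup[L+\tfrac12,\infty)\big).$$

Hence all coefficients of its asymptotic expansion continue to $\Omega_L$.

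By Taylor's formula, $\Delta$ acts on the expansion as $D=D_0\cdots D_L$ times a formal series in $\partial_r,\partial_s$ with constant term $1$. Induction on $j$ therefore gives

$$D\big[r^{-2-j}E_j(s/r)\big]=r^{-3-j-L}H_j(s/r),$$

with $H_j$ holomorphic in $\Omega_L$. This is a linear differential equation of order $L+1$ for $E_j$, since

$$D_p\big[r^{-b}Y(\xi)\big]=-r^{-b-1}\big(bY+(\xi-p)Y'\big).$$

For $b>0$, the equation $bY+(\xi-p)Y'=H$ has the solution $\int_0^1t^{b-1}H(p+t(\xi-p))\,dt$. This is holomorphic in $\Omega_L$, which is star-shaped about $p$. So the equation for $E_j$ has a holomorphic particular solution. Its homogeneous solutions are spanned by $(\xi-p)^{-2-j}$, $0\le p\le L$. Thus

$$E_j(\xi)=\sum_{p=0}^Lc_{j,p}(\xi-p)^{-2-j}+\text{a function holomorphic in }\Omega_L.$$

Since $L$ is arbitrary, $h'$ continues across the right side with at most simple poles, all in $\mathbb N_0$.

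Stieltjes inversion gives the stated step density. By (7) with $L=0$, this density is $1$ on $(0,\frac12)$, so $V(0)=0$ and $V'(0)=-1$. Consequently $z=e^{-h(\xi)}$ is holomorphic with a simple zero at $\xi=0$. So $U'$, and hence $\phi$, is holomorphic in $z$ near $0$, and $F$ converges.

*Conclusion.* On an empty side, the principle applies directly to $g_r$. The left side is handled by reflection. Therefore $h'$ and $E_2$ are meromorphic in $\mathbb C$, the poles of $h'$ are real, and the poles of $E_2$ have order at most $4$.

Suppose $V$ had a pole of order $l\ge1$. Then $V'^2/(12V)-V''/8$ would have a pole of order $l+2$, because $l^2/12-l(l+1)/8\ne0$. By (4), $E_2$ would have a pole of order $l+5$. This is impossible, so $V$ is entire. □

The last lemma is algebraic. Its first step is the trace criterion familiar from the polynomial moment problem [17].

**Lemma 3.7.** *Let $F\in\mathbb C[[z]]$ with $F(0)=1$ and $F'(0)\ne0$. Let $p\in\mathbb N$ and $G=F/z^p$. Suppose that*

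$$\mathcal J=\{j\in\mathbb N:[z^{pr+j}]F^r=0\text{ for all large }r\}$$

*is infinite. Then, for all but finitely many $j\in\mathcal J$, the element $z^j$ is algebraic of degree at most $p$ over $\mathbb C(G)$.*

**Proof.** Put $v=G^{-1/p}=zF^{-1/p}$. Inversion gives $z=z(v)=v+bv^2+\cdots$ with $b\ne0$. Let $z_i=z(e^{2\pi\sqrt{-1}\,i/p}v)$ for $1\le i\le p$. Since $b\neq0$, no ratio $z_i/z_l$ with $i\ne l$ is constant. A change of variable in the residue gives

$$[z^{pr+j}]F^r=\operatorname{Res}G^rz^{-j-1}dz=-\frac{pr}j\,[v^{pr}]z^{-j}.$$

For $j\in\mathcal J$, the sum $\sum_iz_i^{-j}$ is therefore a Laurent polynomial in $G$.

Let $\tau$ be an automorphism of the algebraic closure of $\mathbb C((v))$ that fixes $\mathbb C(G)$. The linear recurrence sequence

$$\sum_iz_i^{-j}-\sum_i\tau(z_i)^{-j}$$

vanishes on $\mathcal J$. By (F5), all but finitely many $j\in\mathcal J$ lie in progressions $j_0+d\mathbb N$ on which it vanishes identically. The $z_i^d$ are distinct, and so are the $\tau(z_i)^d$. Linear independence of geometric sequences gives an index $i$ with $\tau(z)^j=z_i^j$ throughout such a progression.

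In particular, $\tau(z)/z_i$ is a root of unity for some $i$, so $\tau(z)\ne2z$. Hence $z$ is algebraic over $\mathbb C(G)$, since otherwise some $\tau$ would send $z$ to $2z$. The $z_i$ are conjugates of $z$, so only finitely many tuples $(\tau z_i)$ occur. Outside one finite set of $j\in\mathcal J$, every conjugate of $z^j$ thus belongs to $\{z_1^j,\dots,z_p^j\}$. □

We can now prove the classification.

**Theorem 3.1.** *Let $\phi\ge0$ and $0<\int\phi<\infty$. Then $\phi^r$ is a PF function for every $r\in\mathbb N$ if and only if $\phi$ is equivalent to one of*

$$e^{-x^2},\quad e^{-|x|},\quad x_+^p\ (p\in\mathbb N_0),\quad\sigma_G,\quad\sigma_l^\alpha\ (\alpha>0),\quad\sigma_q^p\ (p,q\in\mathbb N).$$

**Proof.** Sufficiency is Lemma 3.1. For necessity, suppose first that $h\equiv x_0$. Then $U(x)=\sup_{\xi\in I}\xi(x-x_0)+\text{const}$, and $\phi$ is equivalent to $e^{-|x|}$ or to $x_+^0$. Otherwise Lemma 3.6 applies, and it suffices to find $(I,V)$ in Table 1 after an equivalence.

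*Case 1: $V$ has no zero outside $\bar I$.* By Lemma 3.6, $h'=\gamma+T_++T_-$ with $\gamma\ge0$. On $I$, each $T_\pm$ is one of

$$0,\qquad\frac{d_\pm}{(\lambda_\pm-\xi)^2}\ \ (d_\pm\in\mathbb N),\qquad\frac{\theta_\pm}{|\lambda_\pm-\xi|}\ \ (\theta_\pm>0).$$

The rational function $h'$ has no zero in $\mathbb C$. At infinity, it must therefore vanish to order exactly equal to its total number of poles. Either only one of the three terms is present, or $\gamma=0$ and there are two simple poles with $\theta_+=\theta_-$. These possibilities give the first four rows of Table 1.

*Case 2: $V$ has a zero outside $\bar I$.* This zero lies on a lattice side. Reflect if necessary and normalize as in Lemma 3.3. Let $p\in\mathbb N$ be the smallest positive zero of $V$, and put $q=V'(p)>0$. The density of $\nu$ is $1$ on $(0,p)$ and $1-1/q$ on $(p,p+1)$.

By (7), some $a_i$ with $1\le i\le p$ has infinite support. Let $p_0$ be the least such index. Again by (7), $a_{p_0}=-\mathbf 1_{\mathcal J}$ on $\mathbb N$, where $\mathcal J$ is the set of Lemma 3.7 for $p_0$. In particular, $\mathcal J$ is infinite.

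Put $G=F/z^{p_0}$. Regard $\xi=U'=zF'/F$ as a power series in $z$ with a simple zero. The equation $U''=V(U')$ gives

$$\frac{dz}z=-\frac{d\xi}{V(\xi)},\qquad\frac{dG}G=\frac{(p_0-\xi)\,d\xi}{V(\xi)}.\tag{8}$$

Take $j\in\mathcal J$ outside the finite exceptional set of Lemma 3.7. Then $\mathcal K=\mathbb C(G,z^j)$ is a function field of degree at most $p_0$ over $\mathbb C(G)$. It contains the quotient of any two of its nonzero differentials. By (8), it contains $\xi$ and $V(\xi)$. So the entire function $V$ is algebraic, and is therefore a polynomial. Its zeros are simple, because $d(z^j)/z^j$ has only simple poles.

Let $o$ be the place of $\mathcal K$ defined by the order in $z$. There $\xi$ has a simple zero and $G$ has a pole of order $p_0$. By the degree bound, $G$ has no other pole.

At a place where $\xi$ equals a zero $b$ of $V$, equation (8) shows that the order of $G$ is a positive multiple of $(p_0-b)/V'(b)$. For $b=0$, this number is negative. Hence $o$ is the only zero of $\xi$, and $\mathcal K=\mathbb C(\xi)$. For every other zero $b$, the orders of $G$ and $z^j$ then give

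$$\frac{p_0-b}{V'(b)}\ge0,\qquad\frac j{V'(b)}\in\mathbb Z.\tag{9}$$

Taking $b=p$ gives $p_0=p$. Formula (7) on $pr<k\le(p+\frac12)r$, together with $\nu_r\to\nu$, now shows that $\mathcal J$ has natural density $1/q$. The second condition in (9) holds for all but finitely many $j\in\mathcal J$. Comparing densities gives

$$|V'(b)|\le q\quad\text{for every zero }b\ne0.\tag{10}$$

It also gives $q\in\mathbb N$. Indeed, the set $\mathbb Z\cap q\mathbb Z$ has density $1/q$ only when $q$ is an integer.

The signs of $V'$ alternate along the zeros of $V$. The first condition in (9) therefore allows at most one negative zero and at most one zero $p_1>p$. If $p_1$ existed, the factorization of $V$ would give $|V'(p_1)|>V'(p)$, contrary to (10).

Thus the zeros of $V$ are $0$, $p$, and $\lambda_-$ when $\lambda_-$ is finite. The values $V'(0)=-1$ and $V'(p)=q$ now force

$$V(\xi)=\frac{\xi(\xi-p)(p+(q-1)\xi)}{p^2},\qquad\lambda_-=-\frac p{q-1}.$$

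This is the last row of Table 1. □

**Corollary 3.1.** *Let $\phi$ be positive, continuous and integrable. The networks (2) are variation diminishing for all $n,r\in\mathbb N$ and all $w>0$ if and only if $\phi$ is equivalent to $e^{-x^2}$, $e^{-|x|}$, $\sigma_G$, $\sigma_l^\alpha$ with $\alpha>0$, or $\sigma_q^p$ with integers $p\ge1$, $q\ge2$.*

**Proof.** Sufficiency follows from Lemma 3.1 and (F3). For necessity, let $g$ be continuous with compact support. Apply (2) to $f(x)=g(nwx)$ with $n$ arbitrarily large. This shows that $u\mapsto\sum_kg(kw)\phi^r(u-kw)$ has at most $S(g)$ sign changes on $\mathbb R$.

Multiplying by $w$ and letting $w\to0$ gives $S(\phi^r*g)\le S(g)$. Nonnegative cutoffs extend this to bounded continuous $g$. Now apply (F3) and Theorem 3.1. □

For example, the derivatives of the logistic, hyperbolic tangent and Gompertz functions satisfy the condition of the corollary.

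The next theorem concerns finite order. For a compact interval $J$ and real $r>0$, let $m_J(r)$ be the supremum of those $m$ such that

$$\det[\phi^r(x_i-y_j)]\ge0$$

for all increasing lists of length at most $m$ with every $x_i-y_j\in J$.

**Theorem 3.2.** *Let $\phi=e^{-U}$ on an open interval containing the compact interval $J$, where $U\in C^2$ and $U''>0$.*

i) *If $U$ is real analytic near $J$, there is $c=c(U,J)>0$ such that $m_J(r)\ge\lfloor cr\rfloor$ for all $r>0$.*

ii) *If $\limsup_{r\to\infty}m_J(r)/r>0$, then $U$ is real analytic in the interior of $J$.*

**Proof.** i) We combine Rolle elimination with the weighted estimates from Walter's proof of the Cauchy–Kovalevskaya theorem [18]. Choose $\rho,\mu,B>0$ such that $U$ is holomorphic on the complex $2\rho$-neighbourhood of $J$, with $\operatorname{Re}U''\ge2\mu$ and $|U''|\le B$ there.

Given the nodes, put $X=[x_1,x_m]$ and $Y=[y_1,y_m]$, so that $X-Y\subset J$. Let $Y_\rho$ be the complex $\rho$-neighbourhood of $Y$. Starting from $K_0=\phi^r(x-y)$ and $A_0=-U'(x-y)$, define

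$$b_j(x,y)=\frac{A_j(x,y)-A_j(x,y_{j+1})}{y-y_{j+1}},\qquad A_{j+1}=A_j+\frac{\partial_xb_j}{r\,b_j},\qquad K_{j+1}=K_jb_j.$$

Then $\partial_xK_j=rA_jK_j$, and so

$$\partial_x\frac{K_j(x,y)}{K_j(x,y_{j+1})}=r(y-y_{j+1})\frac{K_{j+1}(x,y)}{K_j(x,y_{j+1})}.\tag{11}$$

Let $d_j(x)=\rho-Lj/r-\operatorname{dist}(x,X)$, where $L$ is a large constant. We claim that on $\{d_j>0\}\times Y_\rho$, the function $A_j$ is holomorphic and

$$|A_j-A_0|\le\mu\rho/2,\qquad|\partial_xA_j|\le2B\sqrt{\rho/d_j}.\tag{12}$$

This is clear for $j=0$. Assume it for all $i<j$. By the maximum principle, a divided difference at a point of $Y$ has norm at most $2/\rho$ on bounded holomorphic functions in $Y_\rho$. Also, the divided difference of $A_0$ is an average of $U''$. Hence $\operatorname{Re}b_i\ge\mu$ and $|\partial_xb_i/b_i|\le Cd_i^{-1/2}$. Cauchy's estimate on a disc of radius $d_i/2$ gives $|\partial_x(\partial_xb_i/b_i)|\le3Cd_i^{-3/2}$.

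Since $d_i=d_j+L(j-i)/r\le\rho$, we have

$$\frac1r\sum_{i<j}d_i^{-1/2}\le\frac{2\sqrt\rho}L,\qquad\frac1r\sum_{i<j}d_i^{-3/2}\le\frac2{L\sqrt{d_j}}.$$

These prove (12) when $L$ is large in terms of $\rho,\mu,B$.

For $m\le\rho r/L$, all the required $b_j$ and $K_j$ are therefore positive on $X\times Y$. In a determinant of $K_j$ with columns $y_{j+1},\dots,y_m$, divide each row by its first entry and subtract consecutive rows. By (11), the result is a positive weighted integral of determinants of $K_{j+1}$ with columns $y_{j+2},\dots,y_m$. Downward induction proves that all these determinants are positive.

ii) We localize Schoenberg's argument with Appell polynomials [4], and pass to a complex Burgers equation of the kind known from free probability. After an equivalence, the point considered is $0$, with $U(0)=U'(0)=0$ and $[-2\delta,2\delta]\subset J$ for some $\delta\le1$. Put $h=(U')^{-1}$. Fix small $\varepsilon,t>0$, and let $r\to\infty$ along a sequence with $m_J(r)\ge3tr$.

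For $s=r\xi$ with $|\xi|\le\varepsilon$, let $X$ have density $e^{sx}\phi^r(x)/Z(s)$ on $[-\delta,\delta]$, where $Z$ is the normalizing integral. Laplace's method gives $\mathbb EX\to h(\xi)$ and $\operatorname{Var}X=O(1/r)$, uniformly in $\xi$. Define

$$P_k(\zeta,s)=\partial_v^k\Big[\frac{e^{v\zeta-(s+v)^2/(2r)}}{Z(s+v)}\Big]_{v=0},$$

and let $p_k(\zeta)$ be its monic multiple. Then

$$\partial_\zeta P_k=kP_{k-1},\qquad\partial_sP_k=P_{k+1}-\zeta P_k,\qquad\mathbb E\,p_k(\xi+\zeta+X)=\mathcal H_k(\zeta).\tag{13}$$

Here $\mathcal H_k(\zeta)=r^{-k/2}He_k(\sqrt r\,\zeta)$, and $He_k$ is the monic Hermite polynomial for the weight $e^{-x^2/2}$. The first three coefficients of $p_k$ show that its roots have mean $\mu_r=\xi+\mathbb EX$ and variance $(k-1)(r^{-1}+\operatorname{Var}X)$.

*The roots of $p_k$ are real for $k\le2tr$.* Assume this for $k-1$. The arithmetic–geometric mean inequality gives $|p_{k-1}|\le C^k$ on $[-3,3]$, with $C$ independent of $k$ and $t$. Since $p_k'=kp_{k-1}$ and $|\mathbb E\,p_k(\xi+X)|=|\mathcal H_k(0)|\le1$, we get $|p_k|\le C_1^k$ on the same interval.

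For $|\zeta|\le\delta/2$, it follows from (13) that

$$\frac1{Z(s)}\int_{-\delta}^\delta p_k(\xi+y)e^{s(y-\zeta)}\phi^r(y-\zeta)\,dy=\mathcal H_k(\zeta)+O(C_1^ke^{-c_0r}),\tag{14}$$

with $c_0>0$ independent of $t$. Indeed, the two ranges of integration differ only where $|y-\zeta|\ge\delta/2$.

The $k+1$ zeros of $\mathcal H_{k+1}$ lie in $|\zeta|\le2\sqrt{(k+1)/r}\le\delta/2$, and $\mathcal H_k$ alternates in sign on them. The Gauss–Hermite weights $k!/((k+1)He_k^2)$ are at most $1$. So at these zeros,

$$|\mathcal H_k|\ge(k/(er))^{k/2}/\sqrt{k+1}.$$

For small $t$ and large $r$, this exceeds the error in (14). The integral in (14) thus has at least $k$ sign changes. By (F3), so does $p_k$, which completes the induction.

*Passage to the limit.* Let $m=\lfloor tr\rfloor$. For $\operatorname{Im}\zeta>0$, put

$$G_r=P_{m-1}/P_m,\qquad R_r=\zeta-P_{m+1}/P_m.$$

From (13),

$$\frac mr\,\partial_\xi G_r=-\partial_\zeta R_r,\qquad\partial_\zeta R_r=m\big[(\zeta-R_r)G_r-1\big].\tag{15}$$

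The functions $G_r$ and $1/(\zeta-R_r)$ are the Cauchy transforms of the root distributions of $P_m$ and $P_{m+1}$. Since the roots are real, $R_r-\mu_r$ is the Cauchy transform of a positive measure whose mass is the variance of the latter distribution. Hence

$$|G_r|\le\frac1{\operatorname{Im}\zeta},\qquad|R_r-\mu_r|\le\frac C{\operatorname{Im}\zeta},\qquad|\partial_\zeta R_r|\le\frac C{(\operatorname{Im}\zeta)^2}.$$

By (15) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to $C^1$ functions $G,R$, holomorphic in $\zeta$, with

$$R=\zeta-1/G,\qquad tG_\xi=-R_\zeta.$$

For $\omega=\xi+tG$, these identities give $R_\zeta\omega_\xi-R_\xi\omega_\zeta=0$.

Restrict to $\zeta=i/u$ with small $u>0$. The bounds above yield

$$R=\xi+h(\xi)+O(u),\qquad\omega_\xi=1+O(u^2),\qquad\omega_u=-it+O(u).$$

So $(\xi,u)\mapsto\omega$ maps a thin rectangle bi-Lipschitzly onto a lower one-sided neighbourhood of $(-\varepsilon,\varepsilon)$, with $\omega(\xi,0)=\xi$. The vanishing Jacobian says that $R$ is a holomorphic function of $\omega$ there. Its boundary values $\xi+h(\xi)$ are real and continuous. By Schwarz reflection, $h$ is analytic near $0$. Since $h'>0$, so is $U'=h^{-1}$. □

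**Corollary 3.2.** *Let $\phi$ be positive, integrable and real analytic, with $(\log\phi)''<0$ on $\mathbb R$. For each $B>0$ there is $c>0$ such that the networks (2) satisfy $S(Q_rf)\le S(f)$ whenever $nw\le B$ and $S(f)\le cr-1$.*

**Proof.** Apply Theorem 3.2 i) with $J=[-2B,2B]$, and then (F3). □

This applies to $\Phi_\sigma$ for the three sigmoidal functions of [3]. For the logistic and hyperbolic tangent functions, $\Phi_\sigma$ is a multiple of $(\cosh ax+\cosh a)^{-1}$ with $a=1$ and $a=2$. For the Gompertz function, it is $\frac12e^{-Ay}(1-e^{-A'y})$ with $y=e^{-\beta x}$ and $A,A'>0$. Each of these kernels has $(\log\Phi_\sigma)''<0$.

## 4. Numerical Example

**Example 4.1.** A translate of $\sigma_2$ is $\sqrt{1+z^2}-z$. The coefficients of its $r$-th power satisfy

$$c_0=1,\qquad c_1=-r,\qquad c_{k+2}=\frac{r^2-k^2}{(k+1)(k+2)}\,c_k.$$

**Table 2:** Exact coefficients of $(\sqrt{1+z^2}-z)^r$.

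| $r$ | $c_0$ | $c_1$ | $c_2$ | $c_3$ | $c_4$ | $c_5$ | $c_6$ |
|---|---|---|---|---|---|---|---|
| 1 | 1 | −1 | 1/2 | 0 | −1/8 | 0 | 1/16 |
| 2 | 1 | −2 | 2 | −1 | 0 | 1/4 | 0 |
| 3 | 1 | −3 | 9/2 | −4 | 15/8 | 0 | −7/16 |
| 3/2 | 1 | −3/2 | 9/8 | −5/16 | −21/128 | 27/256 | 77/1024 |

For integer $r$, the zeros lie on the lines $k=r+2,r+4,\dots$, as in Lemma 3.5. The nonzero coefficients alternate in sign, as the residues of a zero-free transform must. The alternation fails for $r=3/2$.

More generally, (3) has an uncancelled zero when $pr$ is not an integer, and the transform of $x_+^{pr}$ is then not meromorphic. So the kernels whose *real* powers $r\ge1$ are all PF functions are exactly the integrable equivalents of $e^{-x^2}$, $e^{-|x|}$, $x_+^0$, $\sigma_G$ and $\sigma_l^\alpha$.

**Example 4.2.** For $\phi(x)=x$ on $(0,\infty)$,

$$(-1)^{m(m-1)/2}\det\big[(x^r)^{(i+j)}\big]_{i,j=0}^{m-1}=x^{m(r-m+1)}\prod_{j=1}^{m-1}\big(j(r-j+1)\big)^{m-j}.$$

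The left side is a limit of positive multiples of the determinants in Theorem 3.2. For noninteger $r$, it is negative at $m=\lfloor r\rfloor+3$. Thus $m_J(r)\le\lfloor r\rfloor+2$ on every nondegenerate interval, in agreement with [9]. The linear order in Theorem 3.2 i) therefore cannot be improved in general.

## Conclusions

The kernels that remain totally positive under every positive integer power are, up to equivalence, those of the list $\mathcal L$. Its positive members give exactly the networks (2) that are variation diminishing for all powers, sizes and dilations. For any $C^2$ kernel with $(\log\phi)''<0$, the local order of total positivity grows at least linearly in $r$ precisely when the kernel is analytic. The best constant in this growth, and the classification for a single fixed dilation, are not determined here.
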